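\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\mbbr{\mathbb R}
\def\mcalk{\mathcal K}
\def\mbf{\mathbf}
\def\spa{{\rm span}}
\def\eps{\varepsilon}
\def\xs{\mathbf x_\star}
\newcommand{\xg}[1]{\mathbf x_{#1}^{\rm G}}
\newcommand{\xm}[1]{\mathbf x_{#1}^{\rm M}}
\newcommand{\rg}[1]{\mathbf r_{#1}^{\rm G}}
\newcommand{\rmr}[1]{\mathbf r_{#1}^{\rm M}}

\title{On error optimality over the whole Krylov subspace for real shifted skew-symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mbf A=\alpha\mbf I+\mbf S$ with $\mbf S$ real skew-symmetric and $\alpha>0$. Du, Fan, Sun, Wang, and Zhang showed that the even iterates of the Galerkin method S$^3$CG coincide with those of S$^3$LQ and Craig's method, and minimize the Euclidean error over a hyperplane of the Krylov subspace. Working in exact arithmetic, we pass from the hyperplane to the whole subspace. We express the best approximation and its error exactly in terms of two consecutive Galerkin iterates. The better of the two is within a factor $\sqrt2$ of optimal at every step and for every condition number, and this constant is attained. We then consider a single output. Suppose that a bound $\beta\geq\|\mbf S\|_2$ is known, that $k+d$ products with $\mbf S$ are allowed, and that $\mu=\beta/((d+1)\alpha)\geq2$. The smallest factor $C$, relative to the best error in the $k$th Krylov subspace, that a deterministic algorithm can guarantee in all dimensions satisfies $|C^2-\mu/4|\leq1/2$. A short recurrence achieves the upper bound, whereas the factor of the three methods above grows at least linearly in $\mu$. We also prove that the error of the minimum residual method S$^3$MR decreases strictly, and we compare its residual with that of LSQR from both sides.
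\end{abstract}

\section{Introduction}

This paper studies the Euclidean error of Krylov subspace methods for
$$\mbf A\mbf x=\mbf b,\qquad \mbf A=\alpha\mbf I+\mbf S\in\mbbr^{n\times n},\qquad \mbf S^\top=-\mbf S,\qquad \alpha\neq0,\qquad \mbf 0\neq\mbf b\in\mbbr^n.$$
Changing the signs of $\mbf A$ and $\mbf b$ does not affect the iterates, so we take $\alpha>0$. All results assume real data, exact arithmetic, and a zero initial guess. Every real system whose symmetric part is positive definite takes this form after symmetric preconditioning by that part.

Write $\xs=\mbf A^{-1}\mbf b$ and $\mcalk_k=\spa\{\mbf b,\mbf A\mbf b,\ldots,\mbf A^{k-1}\mbf b\}$. The Galerkin method on $\mcalk_k$ goes back to Concus and Golub \cite{concus} and Widlund \cite{widlund}, and the minimum residual method to Rapoport \cite{rapoport}; see also \cite{idema,jiang}. Following Du et al.\ \cite{du}, we call them S$^3$CG and S$^3$MR. That paper adds a third method, S$^3$LQ. It proves that the S$^3$LQ iterates are the even S$^3$CG iterates, that these are the iterates of Craig's method (CRAIG) \cite{craig}, and that they minimize the error over $\mbf A^\top\mcalk_k$. It also proves that $2j$ steps of S$^3$MR leave a residual no larger than $j$ steps of LSQR \cite{paige}, and it reports strict inequality in experiments.

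The space $\mbf A^\top\mcalk_k$ is only a hyperplane in $\mcalk_{k+1}$. Optimality over it does not tell us how the iterates compare with the best errors
$$E_k:=\min_{\mbf x\in\mcalk_k}\|\xs-\mbf x\|_2 .$$
C\'ea's lemma bounds the $k$th Galerkin error by $(\|\mbf A\|_2/\alpha)E_k$, which is weak when the shift is small.

We obtain four results.
(i) Before termination, the Galerkin iterates $\xg{k}$ and the minimum residuals $\rmr{k}$ satisfy
$$\frac1{\|\xs-\xg{k}\|_2^2}+\frac1{\|\xs-\xg{k+1}\|_2^2}=\frac1{E_{k+1}^2},\qquad \|\xs-\xg{k}\|_2^2+\|\xs-\xg{k+1}\|_2^2=\frac{\|\rmr{k}\|_2^2}{\alpha^2}$$
(Theorem \ref{main}). Hence one of the two iterates has error at most $\sqrt2E_{k+1}$, and the error of their midpoint is known exactly.
(ii) We describe all possible Galerkin error curves (Proposition \ref{curves}). In particular, $\sqrt2$ is attained.
(iii) Given $\beta\geq\|\mbf S\|_2$ and $k+d$ products, put $\mu=\beta/((d+1)\alpha)$. For $\mu\geq2$ we construct an iterate with error at most $\frac12\sqrt{\mu+2}\,E_k$ (Theorem \ref{upper}). In dimension $n\geq2(k+d)+2$, no deterministic algorithm can guarantee less than $\frac12\sqrt{\mu-2}\,E_k$ (Theorem \ref{lower}). For $\mu\geq3$, the worst-case factor of S$^3$CG, S$^3$LQ, and CRAIG is at least $\mu/(3{\rm e})$ (Proposition \ref{craigbad}).
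(iv) The error of S$^3$MR decreases strictly until termination (Theorem \ref{mono}). The strict inequality observed in \cite{du} holds before termination, together with a sharp reverse inequality (Theorem \ref{lsqr}).

After the background in section 2, section 3 proves (i) and (ii), section 4 proves (iii), and section 5 proves (iv). Section 6 works through an example, and section 7 concludes.

{\it Related research}. The optimality of the even and odd Galerkin iterates over certain affine subspaces is classical \cite{hageman,eisenstat83,szyld}. The closest recent result is due to Higgins, Reed, and Szyld \cite{higgins}. Following Chen and Meurant \cite{chenmeurant}, they show that the smallest of the first $k+1$ residuals of Widlund's method is within $\sqrt{k+1}$ of the minimum residual, and that this factor is sharp. Their theorem allows complex matrices. Ours needs real matrices and concerns the error; it involves only the last two iterates, and its constant does not depend on $k$. For symmetric quasi-definite systems, Du and Fan \cite[Theorem 4.1]{dufan} bound the TriCG error by the TriMR residual. The second identity in (i) is an exact relation of that kind, and its geometric form is a hypercircle in the sense of Prager and Synge \cite{prager}. Near-optimality of Lanczos approximations for Hermitian matrices is studied in \cite{amsel,schweitzer,chenpersson}. Monotonicity of the MINRES error for positive definite matrices is proved in \cite{fong}. Proposition \ref{curves} is in the spirit of \cite{greenbaum}.

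{\it Notation}. Vectors and matrices are set in boldface, and $\|\cdot\|$ is from now on the Euclidean or spectral norm. We put $\mcalk_0=\{\mbf 0\}$, and $\ell$ is the dimension at which the spaces $\mcalk_k$ stop growing. Congruences are modulo $2$. We often use
\begin{equation}\label{basic}
\mbf v^\top\mbf A\mbf v=\alpha\|\mbf v\|^2,\qquad \mbf A^\top=2\alpha\mbf I-\mbf A,\qquad \mbf A^\top\mbf A=\mbf A\mbf A^\top .
\end{equation}

\section{Preliminaries}

\subsection{Lanczos tridiagonalization}

Starting from $\mbf w_0=\mbf 0$ and $\gamma_1\mbf w_1=\mbf b$, the recurrence
\begin{equation}\label{lanczos}
\gamma_{j+1}\mbf w_{j+1}=\mbf S\mbf w_j+\gamma_j\mbf w_{j-1}
\end{equation}
produces orthonormal vectors $\mbf w_1,\ldots,\mbf w_\ell$, with $\gamma_1,\ldots,\gamma_\ell>0$ and $\gamma_{\ell+1}=0$. The columns of $\mbf W_k=[\mbf w_1\ \cdots\ \mbf w_k]$ span $\mcalk_k$. The matrix $\mbf H_k=\mbf W_k^\top\mbf S\mbf W_k$ is skew-symmetric and tridiagonal, with subdiagonal $\gamma_2,\ldots,\gamma_k$. By induction, $\mbf w_{j+1}$ is obtained from $\mbf b$ by applying a polynomial in $\mbf S$ that is even for even $j$ and odd for odd $j$.

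\subsection{The methods}

The S$^3$CG iterate $\xg{k}\in\mcalk_k$ is defined by $\rg{k}:=\mbf b-\mbf A\xg{k}\perp\mcalk_k$. It exists and is unique by (\ref{basic}). We have $\xg{0}=\mbf 0$, $\xg{1}=\mbf b/\alpha$, and $\xg{k}=\xs$ for $k\geq\ell$. For $k<\ell$, the residual $\rg{k}$ is a nonzero multiple of $\mbf w_{k+1}$.

The S$^3$MR iterate $\xm{k}$, with residual $\rmr{k}$, minimizes the residual norm over $\mcalk_k$. Over $\spa\{(\mbf A^\top\mbf A)^i\mbf A^\top\mbf b:0\leq i<j\}$, the iterate $\mbf x_j^{\rm CRAIG}$ minimizes the error norm and $\mbf x_j^{\rm LSQR}$ minimizes the residual norm. The S$^3$LQ iterate $\mbf x_{k+1}^{\rm L}$ is the shortest vector in $\mcalk_{k+1}$ whose residual is orthogonal to $\mcalk_k$. The result that we strengthen is the following.

\begin{theorem}[{\cite[Theorems 7, 9, and 11]{du}}]\label{known}
For $2\leq 2j\leq\ell$, we have $\xg{2j}=\mbf x_j^{\rm CRAIG}$. For $1\leq k\leq\ell-1$, the vector $\mbf x_{k+1}^{\rm L}$ is whichever of $\xg{k}$ and $\xg{k+1}$ has an even index, and it minimizes $\|\xs-\mbf x\|$ over $\mbf x\in\mbf A^\top\mcalk_k$.
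\end{theorem}

We also need the standard relation between Galerkin and minimum residual iterates \cite{brown,cullum}, in the following form.

\begin{lemma}\label{smooth}
Let $\mbf y_0,\ldots,\mbf y_k$ lie in a subspace $\mathcal V$ of dimension at most $k$. Suppose that their residuals are nonzero and mutually orthogonal, with norms $\nu_0,\ldots,\nu_k$. Then the smallest residual norm $\nu$ on $\mathcal V$ satisfies $\nu^{-2}=\sum_j\nu_j^{-2}$, and it is attained at $\sum_j(\nu/\nu_j)^2\mbf y_j$.
\end{lemma}
\begin{proof}
The $\mbf y_j$ are affinely independent because their residuals are, so their affine hull is $\mathcal V$. It remains to minimize $\sum_j\lambda_j^2\nu_j^2$ subject to $\sum_j\lambda_j=1$.
\end{proof}

\section{S$^3$CG and the best approximation}

For $k\geq0$ and $j\geq1$, define
$$\mbf f_k:=\xs-\xg{k},\qquad \eps_k:=\|\mbf f_k\|^2,\qquad \sigma_k:=\eps_k+\eps_{k+1},\qquad \mbf u_k:=\xg{k+1}-\xg{k}=\mbf f_k-\mbf f_{k+1},$$
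$$\mbf g_j:=\xg{j+1}-\xg{j-1}=\mbf f_{j-1}-\mbf f_{j+1},\qquad z_j:=\eps_{j-1}-\eps_{j+1}=\sigma_{j-1}-\sigma_j.$$

\subsection{An orthogonal basis of increments}

The first lemma combines the Galerkin condition with the parity argument of \cite{eisenstat15} and \cite[Lemma 6]{du}.

\begin{lemma}\label{gram}
Let $0\leq i\leq j$. If $i\equiv j$, then $\mbf f_i^\top\mbf f_j=\eps_j$ and $\mbf f_i^\top\mbf S\mbf f_j=0$. Otherwise, $\mbf f_i^\top\mbf f_j=0$ and $\mbf f_i^\top\mbf S\mbf f_j=\alpha\eps_j$.
\end{lemma}
\begin{proof}
By section 2, $\mbf f_j=\mbf A^{-1}\rg{j}=p_j(\mbf S)\xs$ for a polynomial $p_j$ with the parity of $j$. An odd polynomial in $\mbf S$ is skew-symmetric. Hence
$$\mbf f_i^\top\mbf S^m\mbf f_j=\xs^\top p_i(-\mbf S)\mbf S^mp_j(\mbf S)\xs=0\qquad\text{when $i+j+m$ is odd.}$$
This gives the two zeros. Since $\mbf f_i-\mbf f_j\in\mcalk_j$ is orthogonal to $\mbf A\mbf f_j$, we also have
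$$\alpha\mbf f_i^\top\mbf f_j+\mbf f_i^\top\mbf S\mbf f_j=\mbf f_j^\top\mbf A\mbf f_j=\alpha\eps_j,$$
which gives the other two values.
\end{proof}

\begin{lemma}\label{basis}
For $m\geq i\geq1$,
\begin{equation}\label{gf}
\mbf g_i^\top\mbf f_m=0,\qquad \mbf g_i^\top\mbf S\mbf f_m=\begin{cases}\alpha\sigma_i,&m=i,\\0,&m>i.\end{cases}
\end{equation}
The vectors $\mbf g_1,\ldots,\mbf g_\ell$ form an orthogonal basis of $\mcalk_\ell$, with $\|\mbf g_j\|^2=z_j>0$, and $\mbf g_1,\ldots,\mbf g_k$ span $\mbf A^\top\mcalk_k$ for $k\leq\ell$. For $i<j$, the product $\mbf g_i^\top\mbf S\mbf g_j$ equals $\alpha\sigma_i$ if $j=i+1$ and is zero otherwise.
\end{lemma}
\begin{proof}
For $m>i$, Lemma \ref{gram} assigns the same inner products with $\mbf f_m$ and $\mbf S\mbf f_m$ to $\mbf f_{i-1}$ and to $\mbf f_{i+1}$. For $m=i$, it gives $\mbf g_i^\top\mbf f_i=0$ and
$$\mbf g_i^\top\mbf S\mbf f_i=\mbf f_{i-1}^\top\mbf S\mbf f_i+\mbf f_i^\top\mbf S\mbf f_{i+1}=\alpha\sigma_i.$$
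This proves (\ref{gf}). Taking $m=j\pm1$ gives $\mbf g_i^\top\mbf g_j=0$ and the values of $\mbf g_i^\top\mbf S\mbf g_j$ for $i<j$. Lemma \ref{gram} also gives $\|\mbf g_j\|^2=z_j$. For $j<\ell$, we have $\mbf g_j\neq\mbf 0$ because $\mbf g_j^\top\mbf S\mbf f_j=\alpha\sigma_j>0$, and $\mbf g_\ell=\mbf f_{\ell-1}\neq\mbf 0$.

Finally, the Galerkin condition says that $\mbf f_m\perp\mbf A^\top\mcalk_k$ for $m\geq k$. Thus $\mbf g_{k+1},\ldots,\mbf g_\ell$ are orthogonal to $\mbf A^\top\mcalk_k$, which is a $k$-dimensional subspace of $\mcalk_\ell$. That subspace is therefore spanned by $\mbf g_1,\ldots,\mbf g_k$.
\end{proof}

Let $\mbf M$ be the symmetric tridiagonal matrix of order $\ell$ with zero diagonal and off-diagonal entries
\begin{equation}\label{tj}
t_j:=\frac{\alpha\sigma_j}{\sqrt{z_jz_{j+1}}},\qquad 1\leq j<\ell .
\end{equation}
By Lemma \ref{basis}, $\mbf M$ is the entrywise absolute value of the matrix of $\mbf S|_{\mcalk_\ell}$ in an orthonormal basis. Hence
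\begin{equation}\label{normM}
\|\mbf H_\ell\|\leq\|\mbf M\|.
\end{equation}
We will bound such norms by the Schur test: if $\mbf M\mbf v\leq\lambda\mbf v$ entrywise for a positive vector $\mbf v$, then $\|\mbf M\|\leq\lambda$.

\subsection{Relation to the best approximation}

Theorem \ref{known} describes the projection of $\xs$ onto $\spa\{\mbf g_1,\ldots,\mbf g_k\}$. Adding the direction $\mbf u_k$ gives all of $\mcalk_{k+1}$.

\begin{theorem}\label{main}
Let $\mbf A=\alpha\mbf I+\mbf S$ with $\alpha>0$ and $\mbf S$ real skew-symmetric, and let $0\leq k\leq\ell-1$.
\begin{itemize}
\item[\rm(a)] The best approximation to $\xs$ from $\mcalk_{k+1}$ is $(\eps_{k+1}\xg{k}+\eps_k\xg{k+1})/\sigma_k$, and
\begin{equation}\label{best}
E_{k+1}^2=\frac{\eps_k\eps_{k+1}}{\eps_k+\eps_{k+1}}.
\end{equation}
Consequently,
\begin{equation}\label{sqrt2}
\min\{\|\xs-\xg{k}\|,\|\xs-\xg{k+1}\|\}\leq\sqrt2\min_{\mbf x\in\mcalk_{k+1}}\|\xs-\mbf x\|.
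\end{equation}
\item[\rm(b)] The {\rm S$^3$MR} iterate satisfies
\begin{equation}\label{mrerr}
\mbf A^\top(\xs-\xm{k})=\alpha(\mbf f_k+\mbf f_{k+1}),
\end{equation}
and
\begin{equation}\label{hyper}
\eps_k+\eps_{k+1}=\|\xg{k+1}-\xg{k}\|^2=\|\rmr{k}\|^2/\alpha^2 .
\end{equation}
\item[\rm(c)] The midpoint $\frac12(\xg{k}+\xg{k+1})$ equals $\xm{k}+\rmr{k}/(2\alpha)$, and its error is exactly $\|\rmr{k}\|/(2\alpha)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $\mbf f_k\perp\mbf f_{k+1}$, we have $\|\mbf u_k\|^2=\sigma_k>0$. By (\ref{gf}), the vectors $\mbf g_1,\ldots,\mbf g_k,\mbf u_k$ are mutually orthogonal. They lie in $\mcalk_{k+1}$, so they form a basis of it. The proposed approximation has error $(\eps_{k+1}\mbf f_k+\eps_k\mbf f_{k+1})/\sigma_k$. This vector is orthogonal to $\mbf g_1,\ldots,\mbf g_k$ by (\ref{gf}), and to $\mbf u_k=\mbf f_k-\mbf f_{k+1}$ by direct calculation. Its squared norm is $\eps_k\eps_{k+1}/\sigma_k$, which is at least $\frac12\min\{\eps_k,\eps_{k+1}\}$.

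(b) Define $\mbf x$ by $\mbf A^\top(\xs-\mbf x)=\alpha(\mbf f_k+\mbf f_{k+1})$. We have $\mbf A^\top\xs=2\alpha\xs-\mbf b=\alpha(\mbf f_0+\mbf f_1)$, so
$$\mbf A^\top\mbf x=\alpha(\mbf g_1+\cdots+\mbf g_k)\in\mbf A^\top\mcalk_k.$$
Thus $\mbf x\in\mcalk_k$. By normality,
$$\mbf A^\top(\mbf b-\mbf A\mbf x)=\mbf A\mbf A^\top(\xs-\mbf x)=\alpha(\rg{k}+\rg{k+1})\perp\mcalk_k.$$
These are the normal equations that define $\xm{k}$, which proves (\ref{mrerr}). Taking norms and using $\|\mbf A^\top\mbf v\|=\|\mbf A\mbf v\|$ gives (\ref{hyper}).

(c) Substitute $\mbf A^\top=2\alpha\mbf I-\mbf A$ in (\ref{mrerr}) and divide by $2\alpha$. This gives $\xs-\xm{k}-\rmr{k}/(2\alpha)=\frac12(\mbf f_k+\mbf f_{k+1})$, whose norm is $\frac12\sqrt{\sigma_k}$.
\end{proof}

Thus $\xs$ lies on the sphere whose diameter joins two consecutive Galerkin iterates. One end of this diameter is the S$^3$LQ and CRAIG iterate of Theorem \ref{known}. If its error exceeds $\sqrt2E_{k+1}$, then the error at the other end does not.

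\subsection{Attainable convergence curves}

For $j<\ell$, put $\rho_j:=\|\rg{j}\|$ and $\pi_j:=\alpha^2/\rho_j^2$. Lemma \ref{smooth} and (\ref{hyper}) give
\begin{equation}\label{pisum}
1/\sigma_k=\pi_0+\cdots+\pi_k,\qquad \xs-\xm{k}=\sigma_k\sum_{j=0}^k\pi_j\mbf f_j\qquad(0\leq k<\ell).
\end{equation}
Let $1\leq j<\ell$. Lemma \ref{gram} gives
\begin{equation}\label{ru}
(\rg{j-1})^\top\mbf u_{j-1}=(\mbf f_{j-1}-\mbf f_j)^\top\mbf A\mbf f_{j-1}=\alpha\sigma_{j-1}.
\end{equation}
Also $\mbf A\mbf u_{j-1}=\rg{j-1}-\rg{j}$ and $\mbf u_{j-1}\in\mcalk_j$. Taking the inner product with $\mbf w_{j+1}$ and using (\ref{lanczos}) and (\ref{ru}), we obtain
\begin{equation}\label{gamma}
\rho_j=\gamma_{j+1}|\mbf w_j^\top\mbf u_{j-1}|=\frac{\gamma_{j+1}\,\alpha\sigma_{j-1}}{\rho_{j-1}}.
\end{equation}

\begin{proposition}\label{curves}
Let $\alpha>0$ and $\sigma_0>\cdots>\sigma_{\ell-1}>\sigma_\ell=0$. There is a real shifted skew-symmetric system of order $\ell$, with shift $\alpha$, that has these values of $\sigma_k$. Its Lanczos coefficients $\gamma_1,\ldots,\gamma_{j+1}$ and the numbers $\sigma_0,\ldots,\sigma_j$ determine each other for $j<\ell$.

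Equivalently, the possible sequences of squared Galerkin errors are exactly those with $\eps_\ell=\eps_{\ell+1}=0$ and $\eps_k>\eps_{k+2}$ for $0\leq k<\ell$. In particular, for every $k$ there is a system for which {\rm(\ref{sqrt2})} is an equality between positive numbers.
\end{proposition}
\begin{proof}
Define $\rho_j>0$ from the given numbers by the first formula in (\ref{pisum}). Define $\gamma_1=\rho_0$, and define $\gamma_2,\ldots,\gamma_\ell$ by (\ref{gamma}). Take $\mbf S=\mbf H_\ell$ with these coefficients and $\mbf b=(\gamma_1,0,\ldots,0)^\top$. The quantities $\rho_j$ and $\sigma_j$ of this system satisfy (\ref{pisum}) and (\ref{gamma}) too. These equations determine $\rho_0,\sigma_0,\rho_1,\sigma_1,\ldots$ successively from $\gamma_1,\gamma_2,\ldots$, so the quantities are the prescribed ones.

The second statement follows from $\eps_k-\eps_{k+2}=\sigma_k-\sigma_{k+1}$ and Lemma \ref{basis}. For equality in (\ref{sqrt2}), choose $\ell=k+2$ and $\eps_k=\eps_{k+1}$.
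\end{proof}

Our lower bounds use two systems that agree during the first $N$ Lanczos steps.

\begin{lemma}\label{pair}
Let $\sigma_0>\cdots>\sigma_{N+1}>\sigma_{N+2}=0$, and let $\gamma_j$ and $\mbf H_j$ be given by Proposition {\rm\ref{curves}}. For any orthonormal $\mbf w_1,\ldots,\mbf w_{N+2}\in\mbbr^n$, put
$$\mbf b=\gamma_1\mbf w_1,\qquad \mbf S^{\rm I}=\mbf W_{N+1}\mbf H_{N+1}\mbf W_{N+1}^\top,\qquad \mbf S^{\rm II}=\mbf W_{N+2}\mbf H_{N+2}\mbf W_{N+2}^\top.$$
The two systems with shift $\alpha$ share $\sigma_0,\ldots,\sigma_N$, we have $\|\mbf S^{\rm I}\|\leq\|\mbf S^{\rm II}\|$, and their solutions satisfy $\|\xs^{\rm I}-\xs^{\rm II}\|^2=\sigma_{N+1}$.
\end{lemma}
\begin{proof}
The matrix $\mbf H_{N+1}$ is a leading principal submatrix of $\mbf H_{N+2}$. This gives the first two claims, and shows that the systems have the same $\xg{N+1}$. That vector solves system I. In system II, its squared error is $\eps_{N+1}=\sigma_{N+1}$, because $\eps_{N+2}=0$.
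\end{proof}

\begin{corollary}\label{center}
Let $0\leq k\leq\ell-1$ and $n\geq k+2$. For every $\mbf y\in\mbbr^n$ and $t<\|\rmr{k}\|/(2\alpha)$, there is a skew-symmetric $\mbf S'$ that agrees with $\mbf S$ on $\mcalk_k$ and satisfies $\|(\alpha\mbf I+\mbf S')^{-1}\mbf b-\mbf y\|>t$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{pair} with $N=k$. Keep $\sigma_0,\ldots,\sigma_k$ and $\mbf w_1,\ldots,\mbf w_{k+1}$ from the given system, and let $\sigma_{k+1}$ approach $\sigma_k$. The distance between the two solutions tends to $\sqrt{\sigma_k}=\|\rmr{k}\|/\alpha$.
\end{proof}

So, when no bound on $\|\mbf S\|$ is known, the midpoint has the smallest error that $k$ Lanczos steps can certify.

\section{A single iterate with a nearly optimal factor}

Inequality (\ref{sqrt2}) does not say which of the two iterates is the good one. We now ask how close to $E_k$ a single output can be guaranteed to come. Fix $k\geq1$, $d\geq0$, and $\beta>0$, and put
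$$N:=k+d,\qquad \mu:=\frac{\beta}{(d+1)\alpha}.$$
An {\it algorithm with $N$ products} is given $\alpha$, $\beta$, and $\mbf b$. It chooses $N$ vectors adaptively and deterministically, receives their products with $\mbf S$, and returns a vector $\mbf y\in\mbbr^n$. A product with $\mbf A$ or $\mbf A^\top$ carries the same information as one with $\mbf S$. Neither the chosen vectors nor $\mbf y$ need lie in a Krylov subspace.

\subsection{S$^3$NO}

Let $1\leq j<\ell$. Expand $\rg{j}\in\mcalk_{j+1}$ in the orthogonal basis $\mbf g_1,\ldots,\mbf g_j,\mbf u_j$. By (\ref{gf}) and the calculation in (\ref{ru}), we get $\rg{j}/\alpha=(\sigma_j/z_j)\mbf g_j+\mbf u_j$. Together with (\ref{pisum}), this gives the recurrence of \cite{concus,widlund}:
$$\xg{j+1}=\xg{j-1}+\omega_j\big(\xg{j}+\rg{j}/\alpha-\xg{j-1}\big),\qquad \omega_j=\frac{z_j}{\sigma_{j-1}}=\frac{\alpha^2\sigma_{j-1}}{\alpha^2\sigma_{j-1}+\rho_j^2}.$$
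Thus $N$ products yield $\xg{N}$, $\xg{N+1}$, and the two sums
$$a:=\sum_{k\leq j\leq N,\ j\not\equiv N}z_j,\qquad c:=\sum_{k\leq j\leq N,\ j\equiv N}z_j .$$
Algorithm 1 combines the two iterates with weights computed from these sums. We call it S$^3$NO, for ``near optimal''.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1}: S$^3$NO for $\mbf A=\alpha\mbf I+\mbf S$ with $\alpha>0$ and $\|\mbf S\|\leq\beta$\\
\midrule
\quad Set $\xg{0}=\mbf 0$, $\xg{1}=\mbf b/\alpha$, $\sigma_0=\|\mbf b\|^2/\alpha^2$, and $a=c=0$.\\[2pt]
\quad {\bf for} $j=1,\ldots,N$ {\bf do}\\[2pt]
\qquad $\mbf r=\mbf b-\mbf A\xg{j}$; if $\mbf r=\mbf 0$, return $\mbf y=\xg{j}$;\\[2pt]
\qquad $\omega=\alpha^2\sigma_{j-1}/(\alpha^2\sigma_{j-1}+\|\mbf r\|^2)$;\quad $\sigma_j=(1-\omega)\sigma_{j-1}$;\\[2pt]
\qquad $\xg{j+1}=\xg{j-1}+\omega(\xg{j}+\mbf r/\alpha-\xg{j-1})$;\\[2pt]
\qquad if $j\geq k$, add $\omega\sigma_{j-1}$ to $c$ when $j\equiv N$ and to $a$ otherwise;\\[2pt]
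\quad {\bf end}\\[2pt]
\quad Set $\hat a=\max\{a,\ \sigma_N^2/(\mu^2c)\}$.\\[2pt]
\quad Return $\mbf y=\big(\sqrt c\,\xg{N}+\sqrt{\hat a}\,\xg{N+1}\big)/\big(\sqrt c+\sqrt{\hat a}\big)$.\\
\bottomrule
\end{tabular}
\end{center}

Suppose that $\ell\geq N+1$, so that $c>0$. The sums telescope, and the numbers
\begin{equation}\label{split}
\eps':=a+\eps_N,\qquad \eps'':=c+\eps_{N+1}
\end{equation}
are $\eps_{k-1}$ and $\eps_k$ in some order. By (\ref{best}),
\begin{equation}\label{Ek}
E_k^2=\frac{\eps'\eps''}{a+c+\sigma_N}\leq\min\{\eps',\eps''\}.
\end{equation}
The known number $c$ is a lower bound for $\eps''$. The next lemma gives a computable lower bound for $\eps'$.

\begin{lemma}\label{product}
If $\|\mbf S\|\leq\beta$ and $\ell\geq N+1$, then $c\,\eps'\geq\sigma_N^2/\mu^2$.
\end{lemma}
\begin{proof}
Put $\mbf h_j=\mbf g_j$ for $k\leq j\leq N$, and $\mbf h_{N+1}=\mbf f_N$. By Lemma \ref{basis}, these vectors are mutually orthogonal, $\mbf h_j^\top\mbf S\mbf h_{j+1}=\alpha\sigma_j$ for $k\leq j\leq N$, and $\mbf h_i^\top\mbf S\mbf h_j=0$ for $|i-j|\neq1$. For signs $s_k,\ldots,s_{N+1}$, let
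$$\mbf v=\sum_{j\equiv N}s_j\mbf h_j,\qquad \mbf v'=\sum_{j\not\equiv N}s_j\mbf h_j .$$
Then $\|\mbf v\|^2=c$ and $\|\mbf v'\|^2=\eps'$. Each pair $(j,j+1)$ contributes $\pm s_js_{j+1}\alpha\sigma_j$ to $\mbf v^\top\mbf S\mbf v'$, and there are no other contributions. Choosing the signs one after another makes all of them positive. Hence
$$\beta\sqrt{c\,\eps'}\geq\mbf v^\top\mbf S\mbf v'=\alpha\sum_{j=k}^N\sigma_j\geq(d+1)\alpha\sigma_N.\qedhere$$
\end{proof}

\begin{theorem}\label{upper}
For every real skew-symmetric $\mbf S$ with $\|\mbf S\|\leq\beta$ and every $\mbf b\neq\mbf 0$, Algorithm {\rm1} uses at most $k+d$ products and returns $\mbf y$ with
$$\|\xs-\mbf y\|^2\leq\max\Big\{1,\frac{\mu+2}4\Big\}E_k^2 .$$
\end{theorem}
\begin{proof}
If $\ell\leq N$, then $\mbf y=\xs$. Otherwise, Lemma \ref{product} and (\ref{split}) give $\hat a\leq\eps'$. Therefore
$$c\,\eps_N+\hat a\,\eps_{N+1}\leq c\,\eps'+\eps'\eps_{N+1}=\eps'\eps''.$$
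Using $\mbf f_N\perp\mbf f_{N+1}$, then (\ref{Ek}), and then $a\leq\hat a$, we obtain
$$\|\xs-\mbf y\|^2=\frac{c\,\eps_N+\hat a\,\eps_{N+1}}{(\sqrt c+\sqrt{\hat a})^2}\leq\frac{\hat a+c+\sigma_N}{(\sqrt c+\sqrt{\hat a})^2}\,E_k^2 .$$
The definition of $\hat a$ gives $\sigma_N\leq\mu\sqrt{\hat ac}$. So the last fraction is at most
$$1+\frac{(\mu-2)\sqrt{\hat ac}}{(\sqrt c+\sqrt{\hat a})^2}\leq1+\frac{\max\{\mu-2,0\}}4.\qedhere$$
\end{proof}

\subsection{Relation to arbitrary algorithms}

The next theorem shows that the bound $(\mu+2)/4$ is within $1$ of the best possible, uniformly in $k$, $d$, and $\mu\geq2$. The reduction from arbitrary algorithms to Lanczos steps is the resisting oracle argument of Nemirovsky and Yudin \cite{nemirovsky}.

\begin{theorem}\label{lower}
Let $\mu\geq2$ and $n\geq2N+2$. Suppose that a deterministic algorithm with $N=k+d$ products satisfies $\|\xs-\mbf y\|\leq CE_k$ for all $\mbf b\neq\mbf 0$ and all skew-symmetric $\mbf S\in\mbbr^{n\times n}$ with $\|\mbf S\|\leq\beta$. Then
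$$C^2\geq\frac{\mu-2}4 .$$
\end{theorem}
\begin{proof}
{\it Step 1: the convergence curve.} Fix $\eta$ with $\alpha/\beta<\eta<1$, and let $L>1$ be large. Define $\sigma_j=L^{k-1-j}$ for $0\leq j\leq k-1$, and
$$\sigma_k=\frac{\sigma_{k-1}}{1+\eta},\qquad \sigma_j=\frac{1-\eta}{1+\eta}\,\sigma_{j-1}\quad(k<j\leq N),\qquad \sigma_{N+1}=\frac{1-\eta}{1+\eta^2}\,\sigma_N,\qquad\sigma_{N+2}=0.$$
This sequence is strictly decreasing, and
\begin{equation}\label{zs}
z_k=\eta\sigma_k,\quad z_j=\eta(\sigma_{j-1}+\sigma_j)\ \ (k<j\leq N),\quad z_{N+1}=\eta(\sigma_N+\eta\sigma_{N+1}),\quad z_{N+2}=\sigma_{N+1}.
\end{equation}

{\it Step 2: the norm.} Let $\mbf M'$ be the principal submatrix of $\mbf M$ with indices $k,\ldots,N+2$. Define $v_j=\sqrt{z_j}$ for $k\leq j\leq N+1$, and $v_{N+2}=\eta\sqrt{\sigma_{N+1}}$. By (\ref{tj}), the entries of $\mbf M'\mbf v$ are
$$\frac{\alpha\sigma_k}{\sqrt{z_k}},\qquad \frac{\alpha(\sigma_{j-1}+\sigma_j)}{\sqrt{z_j}}\ \ (k<j\leq N),\qquad \frac{\alpha(\sigma_N+\eta\sigma_{N+1})}{\sqrt{z_{N+1}}},\qquad\alpha\sqrt{\sigma_{N+1}}.$$
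By (\ref{zs}), this says that $\mbf M'\mbf v=(\alpha/\eta)\mbf v$. Hence $\|\mbf M'\|\leq\alpha/\eta<\beta$. For $1\leq j<k$, we have $z_j=(L-1)\sigma_j$ and $z_{j+1}\geq\min\{1-1/L,\ \eta/(1+\eta)\}\,\sigma_j$, so $t_j\to0$ as $L\to\infty$. By (\ref{normM}), both matrices of Lemma \ref{pair} have norm at most $\beta$ once $L$ is large enough.

{\it Step 3: the basis.} Fix a unit vector $\mbf w_1$ and give the algorithm $\mbf b=\gamma_1\mbf w_1$. When it asks for the product with its $j$th vector $\mbf q_j$, choose a unit vector $\mbf w_{j+1}$ orthogonal to $\mbf w_1,\ldots,\mbf w_j,\mbf q_1,\ldots,\mbf q_j$, and answer
$$\sum_{i=1}^j(\mbf w_i^\top\mbf q_j)(\gamma_{i+1}\mbf w_{i+1}-\gamma_i\mbf w_{i-1}).$$
At the end, choose a unit vector $\mbf w_{N+2}$ orthogonal to all the earlier $\mbf w_i$ and $\mbf q_i$. These choices are possible because $n\geq2N+2$. Since $\mbf q_j\perp\mbf w_i$ for $i>j$, each answer equals both $\mbf S^{\rm I}\mbf q_j$ and $\mbf S^{\rm II}\mbf q_j$. The algorithm therefore returns the same $\mbf y$ for both systems.

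{\it Step 4: the estimate.} The two systems have the same $a$ and $c$. In system I, $\eps_{N+1}=0$, so (\ref{Ek}) gives $(E_k^{\rm I})^2\leq c$. In system II, $\eps_N=z_{N+1}$, so $(E_k^{\rm II})^2\leq a+z_{N+1}$. By Lemma \ref{pair} and the triangle inequality,
$$\sigma_{N+1}\leq C^2(E_k^{\rm I}+E_k^{\rm II})^2\leq2C^2(a+c+z_{N+1})=2C^2(\sigma_{k-1}-\sigma_{N+1}).$$
Thus
$$C^2\geq\frac1{2({\rm e}^s-1)},\qquad s:=\log\frac{\sigma_{k-1}}{\sigma_{N+1}}=\log(1+\eta^2)+(d+1)\log\frac{1+\eta}{1-\eta}.$$
By continuity, we may now set $\eta=\alpha/\beta=1/((d+1)\mu)\leq1/2$. Then $\log\frac{1+\eta}{1-\eta}\leq2\eta+\eta^2$, so $s\leq2(d+1)\eta(1+\eta)=2(1+\eta)/\mu$. Finally, $1/({\rm e}^s-1)\geq1/s-1/2$ gives
$$C^2\geq\frac{\mu}{4(1+\eta)}-\frac14\geq\frac{\mu-\mu\eta-1}4\geq\frac{\mu-2}4.\qedhere$$
\end{proof}

In particular, to guarantee an error of at most $E_k$ itself, it suffices that $d+1\geq\beta/(2\alpha)$. For a deterministic algorithm in dimension $n\geq2N+2$, it is necessary that $d+1\geq\beta/(6\alpha)$.

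\subsection{Relation to S$^3$LQ and CRAIG}

With $N$ products, the latest iterate of S$^3$CG, S$^3$LQ, or CRAIG is $\xg{N}$ or $\xg{N+1}$. These iterates do not achieve a factor of order $\sqrt\mu$.

\begin{proposition}\label{craigbad}
Let $m\geq k\geq1$ and $D:=m-k+2\leq\beta/\alpha$. There is a system of order $m+1$ with $\|\mbf S\|\leq\beta$ and
$$\|\xs-\xg{m}\|\geq\frac{\beta}{{\rm e}\,\alpha D}\,E_k>0.$$
In particular, if $\mu\geq3$, the worst-case factors of $\xg{N}$ and $\xg{N+1}$ are at least $\mu/(3{\rm e})$.
\end{proposition}
\begin{proof}
Let $\eta=\alpha/\beta$. Put $\theta_j=\eta^2D$ if $j\equiv m$, and $\theta_j=1/D$ otherwise. Then $\theta_j\leq1/D\leq1/2$ and $\theta_j\theta_{j+1}=\eta^2$. In Proposition \ref{curves}, take
$$\sigma_0=1,\qquad \sigma_j=\frac{1-\theta_j}{1+\theta_j}\,\sigma_{j-1}\quad(1\leq j\leq m),\qquad\sigma_{m+1}=0.$$
Then $z_j\geq\theta_j(\sigma_{j-1}+\sigma_j)$ for $1\leq j\leq m+1$, with equality for $j\leq m$. The vector with entries $v_j=\sqrt{z_j/\theta_j}$ satisfies
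$$(\mbf M\mbf v)_j\leq\frac{\alpha(\sigma_{j-1}+\sigma_j)}{\sqrt{z_j\theta_{j+1}}}\leq\frac\alpha\eta\,v_j,$$
so $\|\mbf S\|\leq\beta$.

We have $\eps_{m+1}=0$, $\eps_m=\sigma_m$, and $\sigma_{k-1}\leq\big(\frac{D+1}{D-1}\big)^{D-1}\sigma_m\leq{\rm e}^2\sigma_m$. Apply (\ref{Ek}) with $m$ in place of $N$. The sum $c$ has at most $D/2$ terms, each at most $2\eta^2D\sigma_{k-1}$. Hence $E_k^2\leq c\leq{\rm e}^2\eta^2D^2\eps_m$. For the last claim, note that $D\leq d+3\leq3(d+1)$ when $m\in\{N,N+1\}$.
\end{proof}

\section{S$^3$MR}

For $0\leq k<\ell$, let $P_k$ be the sum of the $\pi_j$ with $0\leq j\leq k$ and $j\equiv k$, and put $P_{-1}=0$. By (\ref{pisum}),
\begin{equation}\label{PP}
\sigma_k(P_k+P_{k-1})=1.
\end{equation}

\subsection{Monotonicity of the error}

S$^3$LQ was introduced in \cite{du} as a method with decreasing errors. It turns out that S$^3$MR has this property as well.

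\begin{theorem}\label{mono}
For $0\leq k\leq\ell-1$, the squared error of {\rm S$^3$MR} is the convex combination
\begin{equation}\label{convex}
\|\xs-\xm{k}\|^2=\sigma_kP_k\,\eps_k+\sigma_kP_{k-1}\,\eps_{k+1}.
\end{equation}
For $1\leq k\leq\ell-1$,
$$\|\xs-\xm{k-1}\|^2-\|\xs-\xm{k}\|^2=P_{k-1}(\eps_{k-1}^2-\eps_{k+1}^2)>0.$$
Hence the error decreases strictly until it vanishes at step $\ell$.
\end{theorem}
\begin{proof}
By (\ref{basic}) and (\ref{mrerr}), $\|\xs-\xm{k}\|^2=(\xs-\xm{k})^\top(\mbf f_k+\mbf f_{k+1})$. Substituting (\ref{pisum}) and applying Lemma \ref{gram} gives (\ref{convex}). Using (\ref{PP}) at steps $k-1$ and $k$, we can write
\begin{align*}
\|\xs-\xm{k-1}\|^2&=\eps_k+P_{k-1}\sigma_{k-1}(\eps_{k-1}-\eps_k)=\eps_k+P_{k-1}(\eps_{k-1}^2-\eps_k^2),\\
\|\xs-\xm{k}\|^2&=\eps_k+P_{k-1}\sigma_k(\eps_{k+1}-\eps_k)=\eps_k+P_{k-1}(\eps_{k+1}^2-\eps_k^2).
\end{align*}
Subtract, and recall that $\eps_{k-1}-\eps_{k+1}=z_k>0$.
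\end{proof}

\subsection{Relation to LSQR}

The next theorem covers the same indices as the inequality in \cite[Proposition 8]{du}. Write $\mbf r_j^{\rm LSQR}=\mbf b-\mbf A\mbf x_j^{\rm LSQR}$.

\begin{theorem}\label{lsqr}
For $2\leq2j\leq\ell-1$,
$$\frac1{\|\rmr{2j}\|^2}=\frac1{\|\mbf r_j^{\rm LSQR}\|^2}+\sum_{i=1}^j\frac1{\|\rg{2i-1}\|^2},\qquad\quad \|\rmr{2j}\|<\|\mbf r_j^{\rm LSQR}\|\leq\frac{\|\mbf A\|}{\alpha}\|\rmr{2j}\|.$$
The last inequality becomes false in general if its right-hand side is multiplied by any constant smaller than $1$.
\end{theorem}
\begin{proof}
By Theorem \ref{known}, the vectors $\xg{0},\xg{2},\ldots,\xg{2j}$ lie in the $j$th search space of LSQR. Lemma \ref{smooth} gives $\alpha^2/\|\mbf r_j^{\rm LSQR}\|^2=P_{2j}$, while $\alpha^2/\|\rmr{2j}\|^2=P_{2j}+P_{2j-1}$. This proves the identity and the strict inequality.

By the first equality in (\ref{gamma}), $\rho_{2j}^2\leq\|\mbf S\|^2\sigma_{2j-1}$. Therefore
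$$P_{2j}\geq\pi_{2j}\geq\frac{\alpha^2}{\|\mbf S\|^2\sigma_{2j-1}}\geq\frac{\alpha^2}{\|\mbf S\|^2}P_{2j-1},$$
and so $\|\mbf r_j^{\rm LSQR}\|^2/\|\rmr{2j}\|^2=1+P_{2j-1}/P_{2j}\leq1+\|\mbf S\|^2/\alpha^2=\|\mbf A\|^2/\alpha^2$.

For sharpness, take $\ell=3$, $\gamma_1=\gamma_3=1$, and $\gamma_2=\delta$. By (\ref{gamma}), $\rho_0=1$, $\rho_1=\delta/\alpha$, and $\rho_2=\delta/(\alpha^2+\delta^2)$. As $\delta\to0$, we have $P_1/P_2\to1/\alpha^2$ and $\|\mbf S\|\to1$.
\end{proof}

\section{A numerical example}

The following example is computed in rational arithmetic. Let $\alpha=1$, $\mbf b=(1,0,0,0)^\top$, and $\mbf S=\mbf H_4$ with $\gamma_2=\gamma_3=\gamma_4=1$. Then $\xs=\frac15(3,-2,1,-1)^\top$. The entries of Table \ref{tab} satisfy (\ref{best}), (\ref{hyper}), and (\ref{convex}).

\begin{table}[ht]
\caption{Iterates, squared errors, and squared residuals for the example.}\label{tab}
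\begin{center}
\begin{tabular}{c|c|c|c|c|c}\toprule
$k$&$(\xg{k})^\top$&$\eps_k$&$E_{k+1}^2$&$\|\rmr{k}\|^2$&$\|\xs-\xm{k}\|^2$\\ \midrule
0&$(0,0,0,0)$&$3/5$&$6/25$&$1$&$3/5$\\
1&$(1,0,0,0)$&$2/5$&$2/25$&$1/2$&$1/4$\\
2&$(1,-1,0,0)/2$&$1/10$&$1/25$&$1/6$&$17/180$\\
3&$(2,-1,1,0)/3$&$1/15$&$0$&$1/15$&$2/45$\\ \bottomrule
\end{tabular}
\end{center}
\end{table}

One step of LSQR gives $\|\mbf r_1^{\rm LSQR}\|^2=1/5>1/6=\|\rmr{2}\|^2$, in agreement with Theorem \ref{lsqr}. With $\beta=2$, $k=1$, and $d=0$, Algorithm 1 returns $\frac13(2\xg{1}+\xg{2})$. Its squared error is $17/90<6/25=E_1^2$, in agreement with Theorem \ref{upper}.

\section{Concluding remarks}

For real shifted skew-symmetric systems, the Galerkin errors determine both the minimum residual norms and the best errors over the whole Krylov subspace. The better of two consecutive Galerkin iterates is within the sharp factor $\sqrt2$ of optimal. For a single output of a deterministic algorithm, the square of the best factor that holds in all dimensions is $\mu/4$ up to an additive error of $1/2$, provided that $\mu\geq2$.

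The results extend to any real matrix $\mbf B+\mbf S$ with $\mbf B$ symmetric positive definite, by applying them to $\mbf I+\mbf B^{-1/2}\mbf S\mbf B^{-1/2}$. They then describe the methods of Widlund and Rapoport, with errors in the $\mbf B$-norm, residuals in the $\mbf B^{-1}$-norm, and exact solves with $\mbf B$.

The parity argument in Lemma \ref{gram} does not apply to general complex skew-Hermitian matrices. We have not treated such matrices, randomized algorithms, or rounding errors.

\end{document}
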